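\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\VI}{V^{\mathrm{I}}}
\newcommand{\VII}{V^{\mathrm{II}}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{Asymptotic Normality of the Local Linear Mean Estimator for Sparse Functional Time Series: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note is motivated by the test with which \cite{Liebl} compares German electricity prices before and after the nuclear phaseout of March 2011. The test rests on the asymptotic normality of a Local Linear Kernel (LLK) estimator for the mean of a sparsely observed, covariate-adjusted functional time series. We derive that theorem from one elementary lemma on weighted kernel sums of the design. The proof needs no expansion of the conditional variance and no blocking argument, and it quotes no central limit theorem. We also correct the constant in the bias term and state the design conditions that the original argument leaves implicit.

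\medskip\noindent
\emph{Keywords:} functional data analysis, local linear kernel estimation, sparse functional data, time series analysis, weak dependence.
\end{abstract}

\section{Introduction}\label{sec:intro}

A few days after the Fukushima accident, Germany took a large part of its nuclear capacity off the grid. \cite{Liebl} tests whether this raised electricity prices. He regards the price $Y_{ij}$ in hour $j$ of day $i$ as a noisy value of a random daily price curve,
\begin{equation}\label{eq:model}
Y_{ij}=X_i(U_{ij},Z_i)+\epsilon_{ij},\qquad j=1,\dots,m,\quad i=1,\dots,n,
\end{equation}
where $U_{ij}$ is electricity demand and $Z_i$ is temperature. Both the curves $X_i$ and the design points $(U_{ij},Z_i)$ are serially dependent. His main result, Theorem 2.1, states that the LLK estimator of $\mu(u,z)=\E X_i(u,z)$ is asymptotically normal if $m/n^{1/5}\to0$. Our objective is a short and complete proof of this result.

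The original proof follows \cite{RW}. In four lemmas it expands the conditional bias and, block by block, the sandwich matrix that gives the conditional variance. It then refers to a central limit theorem for stationary ergodic sequences. This last step needs further work, because the summands change with $n$ through the bandwidths.

We condition on the curves and errors instead of the design. Near the point of estimation, each curve can be replaced by its value at that point. Every sum in the estimator then becomes a linear combination of kernel weights with fixed coefficients, and one computation of a characteristic function gives the limit of all such combinations. Constant coefficients yield the design matrix and the bias, while the centered responses yield the normal limit. The computation is short because, in the sparse regime, an observation in the smoothing window is rarely accompanied there by another one from the same or a nearby day.

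For independent curves, asymptotic normality is due to \cite{JW} and \cite{LieblJMVA}; see \cite{ZW} for the case without a covariate. \cite{RP} derive convergence rates for sparse functional time series. For kernel regression with mixing data, the usual route to normality combines big and small blocks with a truncation of the responses \citep[see][]{MF,FY,SZ}.

Two existing ideas allow us to avoid that route. Conditioning on an ergodic sequence, so that the kernel weights produce the normal limit, is the device of \cite{LP}, who treat an iid design. Telescoping a characteristic function into covariances is the method of \cite{BDLR}, who apply it to kernel density estimators and thereby simplify a result of \cite{CPD}. Our contribution is to combine the two in a lemma that admits a dependent design, a growing $m$ and uncentered summands, and so serves for all parts of the estimator at once.

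Section \ref{sec:result} defines the estimator and states the theorem. Section \ref{sec:counter} shows why its printed form has to be amended, and Section \ref{sec:disc} is a brief discussion. The assumptions are listed in Appendix \ref{app:ass}. The whole proof is in Appendix \ref{app:proofs} and does not use Section \ref{sec:counter}.

\section{Nonparametric inference for the mean function}\label{sec:result}

The design points $D_{ij}=(U_{ij},Z_i)$ take values in $[0,1]^2$. Put $X_i^c=X_i-\mu$ and $\gamma_l(y,y')=\E X_i^c(y)X_{i+l}^c(y')$, and write $\gamma(u,u,z)$ for the variance of $X_i(u,z)$. Model \eqref{eq:model} is then the regression model
\[
Y_{ij}=\mu(D_{ij})+\eta_{ij},\qquad \eta_{ij}=X_i^c(D_{ij})+\epsilon_{ij}.
\]
Let $K(t)=\kappa(t_1)\kappa(t_2)$ with a second-order kernel $\kappa$, and let
\[
T_{ij}=\Big(\frac{U_{ij}-u}{h_U},\frac{Z_i-z}{h_Z}\Big),\qquad p(t)=(1,t_1,t_2)^\top,\qquad e_1=(1,0,0)^\top .
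\]
Rescaling the regressors does not affect a fitted intercept, so the LLK estimator with bandwidths $h_U$ and $h_Z$ can be written as
\begin{equation}\label{eq:est}
\hat\mu(u,z)=e_1^\top\Big(\sum_{i,j}K(T_{ij})p(T_{ij})p(T_{ij})^\top\Big)^{-1}\sum_{i,j}K(T_{ij})p(T_{ij})Y_{ij}.
\end{equation}
It may be defined arbitrarily if the matrix is singular. The kernel constants are $\nu_2(\kappa)=\int_{\mathbb R}t^2\kappa(t)\,dt$, $R(\kappa)=\int_{\mathbb R}\kappa(t)^2dt$ and $R(K)=R(\kappa)^2$.

\begin{theorem}[Asymptotic normality]\label{thm}
Suppose that Assumptions A1--A4 and D1--D3 of Appendix \ref{app:ass} hold, that $m/n^{1/5}\to0$, and that $h_U\asymp h_Z\asymp(nm)^{-1/6}$. Then, at every interior point $(u,z)$ of $[0,1]^2$,
\[
\frac{\hat\mu(u,z)-B_\mu(u,z)-\mu(u,z)}{\sqrt{\VI_\mu(u,z)+\VII_\mu(u,z)}}\dto N(0,1),
\]
where
\begin{align*}
B_\mu(u,z)&=\frac{\nu_2(\kappa)}{2}\Big(h_U^2\,\frac{\partial^2\mu}{\partial u^2}(u,z)+h_Z^2\,\frac{\partial^2\mu}{\partial z^2}(u,z)\Big),\\
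\VI_\mu(u,z)&=\frac{R(K)}{nm\,h_Uh_Z}\,\frac{\gamma(u,u,z)+\sigma_\epsilon^2}{f_{UZ}(u,z)},\qquad
\VII_\mu(u,z)=\frac{m-1}{m}\,\frac{R(\kappa)}{n\,h_Z}\,\frac{\gamma(u,u,z)}{f_Z(z)}.
\end{align*}
\end{theorem}

This is Theorem 2.1 of \cite{Liebl}, with the same range of $m$, the same bandwidths and the same variance terms. Read to the letter, the printed statement is false, and ours differs from it in two respects.

First, the bias constant is printed as $\nu_2(\kappa)^2$ and must be $\nu_2(\kappa)$. The kernel integrals, printed over $[0,1]$, must extend over $\mathbb R$.

Second, A1--A4 collect what we need of the printed assumptions, while D1--D3 make explicit what is left undefined or is used without comment. Condition D1 defines the term ``weakly dependent'' for the design. Condition D2 bounds the joint density of two design points. The original variance calculation inserts $f_{UZ}^2$ and $f_{UZ}^2/f_Z$ for such densities, and these product forms imply D2. Condition D3, the independence of curves and design, justifies the original identification of conditional with unconditional moments of the curves. For jointly mixing data this identification can itself replace D3; see the remark that closes Appendix \ref{app:proofs}.

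\begin{corollary}[Two-sample test statistic]\label{cor}
Let $A$ and $B$ be independent samples that both satisfy the conditions of Theorem \ref{thm}. If $\mu_A(u,z)=\mu_B(u,z)$, then, with all functions evaluated at $(u,z)$,
\[
\frac{\hat\mu_A-B_{\mu_A}-\hat\mu_B+B_{\mu_B}}{\sqrt{\VI_{\mu_A}+\VII_{\mu_A}+\VI_{\mu_B}+\VII_{\mu_B}}}\dto N(0,1).
\]
\end{corollary}

\paragraph{Remark.} Theorem \ref{thm} imposes no mixing condition on the curves. It also dispenses with the fourth moments, the density of the responses and the differentiability of $f_{UZ}$ and $\gamma_l$ that are assumed in the original.

\section{Counterexamples to the literal statement}\label{sec:counter}

Throughout this section, $m=2$, $h_U=h_Z=h=n^{-1/6}$ and $(u,z)=(1/2,1/2)$. The errors are standard normal and $\kappa$ is the Epanechnikov kernel on $[-1,1]$. Curves, errors and design are mutually independent. Each example satisfies the printed assumptions if weak dependence is taken to mean geometric decay of the autocovariances.

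\paragraph{The bias constant.} Take $X_i(u,z)=u^2$ and an iid uniform design. As $\nu_2(\kappa)=1/5$, the printed bias term differs from $B_\mu$ by $4h^2/25$. This has the same order $n^{-1/3}$ as the denominator of the statistic. By Theorem \ref{thm}, the printed centering therefore cannot give the limit $N(0,1)$.

\paragraph{Condition D2 cannot be dropped.} Let the $(U_{i1},Z_i)$ be iid uniform, let $U_{i2}=U_{i1}$, and let the curves be constant functions with iid $N(0,1)$ values. Then $\hat\mu$ is the LLK estimator computed from the $n$ daily averages, which are iid $N(0,3/2)$. Given the design, it is centered normal with variance $(3/2+o_p(1))R(K)/(nh^2)$. Since $\VI_\mu+\VII_\mu\sim R(K)/(nh^2)$, the statistic converges to $N(0,3/2)$.

\paragraph{Decay of autocovariances cannot replace D1.} Let $X_i=0$ and let the $U_{ij}$ be iid uniform and independent of the $Z_i$. For $k\ge2$ put $b_k=2^{-k^2}$, $n_k=b_k^{-6}$ and
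\[
\psi_k(y)=\tfrac12\mathbf 1\{2b_{k+1}<|y-\tfrac12|\le b_k\}-\tfrac12\mathbf 1\{b_k<|y-\tfrac12|\le 2b_k-2b_{k+1}\}.
\]
These functions are nonzero on disjoint sets and integrate to zero. Take independent stationary Markov chains $(\zeta_{ik})_i$ on $\{-1,1\}$, the $k$th of which changes sign with probability $n_k^{-2}$. Given the chains, draw the $Z_i$ independently from the densities $1+\sum_k\zeta_{ik}\psi_k$ on $[0,1]$. The design is stationary and ergodic, being a factor of a product of mixing systems. The $Z_i$ are uniform, and they are uncorrelated because all conditional densities are symmetric about $1/2$. Conditions D2 and D3 hold.

For $n=n_k$, the $k$th chain is constant on $\{1,\dots,n\}$ with probability at least $1-1/n$. The conditional density of each $Z_i$ then equals $1+\zeta_{1k}/2$ on the smoothing window, apart from a fraction $2b_{k+1}/b_k\to0$ of it. Chebyshev's inequality, applied given the chains, shows that
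\[
\frac1{2nh^2}\sum_{i,j}g(T_{ij})=\Big(1+\frac{\zeta_{1k}}2\Big)\int g+o_p(1)
\]
for every bounded measurable $g$ supported in $[-1,1]^2$. Apply this to the entries of $Kpp^\top$ and $K^2pp^\top$. Given the design, $\hat\mu$ is thus centered normal with variance $(1+o_p(1))\VI_\mu/(1+\zeta_{1k}/2)$. Along $(n_k)$ the statistic converges to the equal mixture of $N(0,2/3)$ and $N(0,2)$.

\section{Discussion}\label{sec:disc}

The sparsity condition $m/n^{1/5}\to0$ enters the proof in the equivalent form $mh_U\to0$. Given that one observation lies in the smoothing window, the expected number of further observations that any one day places there is $O(mh_U)$. Dependence at short lags is therefore harmless, and the weak dependence of the design takes care of the long lags.

The same quantity bounds $\VII_\mu/\VI_\mu$, which is why the theorem can be proved without deriving $\VII_\mu$. The usefulness of that term as a finite sample correction, documented by \cite{LieblJMVA}, is a separate question that the limit theorem does not address.

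\appendix

\section{Assumptions}\label{app:ass}

We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. The letter $C$ denotes constants that depend neither on $n$ nor on the indices of the observations.

\begin{description}
\item[A1] (Asymptotic scenario) $n\to\infty$ and $2\le m\asymp n^\theta$ for some $\theta\ge0$.

\item[A2] (Random design) All $D_{ij}$ have the same density $f_{UZ}$, which is positive on $[0,1]^2$ and zero elsewhere; $f_Z$ is its second marginal. The $\epsilon_{ij}$ are iid and independent of the curves and the design.

\item[A3] (Smoothness and kernel) The functions $f_{UZ}$ and $\gamma_0$ and the second derivatives of $\mu$ are continuous for arguments in $[0,1]^2$. The kernel satisfies $\int\kappa=1$, $\int t\kappa(t)\,dt=0$, $\nu_2(\kappa)\ne0$ and $|\kappa(t)|\le C(1+|t|)^{-5}$.

\item[A4] (Moments and dependency) The $X_i$ form a strictly stationary ergodic sequence of jointly measurable random functions, and $\sup|\gamma_l|\le C\rho^l$ for some $\rho\in(0,1)$. Moreover $\E\epsilon_{ij}=0$, $\E\epsilon_{ij}^2=\sigma_\epsilon^2<\infty$ and, so that the statistic is defined, $\gamma(u,u,z)+\sigma_\epsilon^2>0$.

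\item[D1] (Weak dependence) There are numbers $\lambda_l$, not depending on $n$ and decaying faster than every power of $1/l$, such that
\[
|\Cov(F,G)|\le kL^2\lambda_l
\]
whenever $F$ is a function of $k$ design points from days up to $i-l$, $G$ is a function of $D_{ij}$, and both are real, bounded by one and $L$-Lipschitz in each design point, with $L\ge1$.

\item[D2] (Pairs) For $(\ell,k)\ne(i,j)$, the vector $(U_{ij},Z_i,U_{\ell k})$ has a density bounded by $C$.

\item[D3] (Exogeneity) The sequence of curves is independent of the design.
\end{description}

\paragraph{Remark.} Assumption A3 admits the Gaussian kernel and every bounded, compactly supported second-order kernel. The original bandwidth assumption A5 follows from the rates in Theorem \ref{thm}.

Condition D1 is weak dependence in the sense of \cite{DL}. It holds if the daily design vectors are strongly mixing at a geometric rate, uniformly in $n$, since $|\Cov(F,G)|\le4\alpha(l)$. It also holds if $D_{ij}$ lies within $L^1$-distance $C\rho^l$ of a copy that is independent of the days up to $i-l$, since then $|\Cov(F,G)|\le2LC\rho^l$. This covers the approximable sequences of \cite{HK} with a geometric rate.

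\section{Proofs}\label{app:proofs}

Number the observations chronologically by $a=(i-1)m+j$, and abbreviate
\begin{gather*}
x=(u,z),\qquad f=f_{UZ},\qquad \sigma^2=\gamma(u,u,z)+\sigma_\epsilon^2,\qquad H=\diag(h_U,h_Z),\\
N=nm,\qquad h=N^{-1/6},\qquad v=h_Uh_Z,\qquad r=Nv.
\end{gather*}
Then $v\asymp h^2\asymp r^{-1/2}$. Since $m/n^{1/5}\to0$ forces $\theta<1/5$, we have $mh\asymp n^{-(1-5\theta)/6}\to0$.

Call a measurable function $g$ on $\mathbb R^2$ \emph{admissible} if $|g|\le C\bar g$, where $\bar g(t)=(1+|t_1|)^{-2}(1+|t_2|)^{-2}$. By A3, the product of $K$ with any polynomial of degree at most three is admissible. To accommodate discontinuous kernels, let $g_n(t)$ be the average of $g$ over the square of side $1/n$ centered at $t$. Then $|g_n|\le C\bar g$, the function $g_n$ is $Cn$-Lipschitz, and $g_n\to g$ almost everywhere.

The point $T_a$ has the density $vf(x+Ht)$. Hence, for $a\ne b$,
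\begin{equation}\label{eq:mom}
\E\bar g(T_a)\le Cv,\qquad \E\bar g(T_a)\bar g(T_b)\le Cvh.
\end{equation}
For the second bound, replace the $Z$-factor of $\bar g(T_b)$ by one and use D2.

\begin{lemma}[Weighted kernel sums]\label{lem}
Let $g$ be admissible, and let $c_1,\dots,c_N$ be real numbers, depending on $n$, such that
\begin{equation}\label{eq:coef}
v\sum_a c_a\to\beta,\qquad v\sum_a c_a^2\to\tau^2,\qquad v\sum_a c_a^2\min(1,|c_a|)\to0 .
\end{equation}
Then $\sum_a c_ag_n(T_a)\dto N\big(\beta f(x)\int g,\ \tau^2f(x)\int g^2\big)$. The value $\tau=0$ is allowed.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem}.}
Let $q=\lceil(mh)^{-1/2}\rceil$. Then $qmh\to0$, and $q$ grows like a positive power of $n$, so $\lambda_q$ decays faster than every power of $1/n$. Fix $s\in\mathbb R$ and put
\[
W_a=sc_ag_n(T_a),\qquad S_a=\sum_{1\le b\le a}W_b,\qquad w_a=\E e^{\ii W_a}-1,
\]
with $S_a=0$ for $a\le0$. With $\Cov(F,G)=\E FG-\E F\E G$,
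\[
\E e^{\ii S_a}=(1+w_a)\E e^{\ii S_{a-1}}+\Cov(e^{\ii S_{a-1}},e^{\ii W_a}-1).
\]
As $\operatorname{Re}w_a\le0$, replacing $1+w_a$ by $e^{w_a}$ costs at most $|w_a|^2\le(\E|W_a|)^2$. As $|e^{\ii y}-e^{\ii y'}|\le|y-y'|$, replacing $S_{a-1}$ by $S_{a-qm}$ in the covariance costs at most the sum of $\E|W_aW_b|+\E|W_a|\E|W_b|$ over the omitted indices $b$. Iterating and using $|e^{w_a}|\le1$, we obtain
\begin{equation}\label{eq:key}
\begin{split}
\Big|\E e^{\ii S_N}-\exp\sum_a w_a\Big|\le{}&\sum_{0\le a-b<qm}\E|W_a|\E|W_b|+\sum_{0<a-b<qm}\E|W_aW_b|\\
&+\sum_a\big|\Cov(e^{\ii S_{a-qm}},e^{\ii W_a})\big|.
\end{split}
\end{equation}

By \eqref{eq:mom} and $2|c_ac_b|\le c_a^2+c_b^2$, the first two sums are at most $Cqmh\cdot v\sum_ac_a^2\to0$. In the third sum, the two arguments of each covariance are at least $q$ days apart. Since $|c_a|\le C/h$ by \eqref{eq:coef}, they are Lipschitz in each design point with constant $Cn/h^2\le Cn^2$. Applying D1 to real and imaginary parts bounds this sum by $CN^2n^4\lambda_q\to0$.

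Finally, $|e^{\ii y}-1-\ii y+y^2/2|\le y^2\min(1,|y|)$ gives
\[
\sum_aw_a=\ii s\,\E g_n(T_1)\sum_ac_a-\frac{s^2}2\,\E g_n^2(T_1)\sum_ac_a^2+O\Big(v\sum_ac_a^2\min(1,|c_a|)\Big).
\]
By dominated convergence, $v^{-1}\E g_n^k(T_1)=\int g_n^k(t)f(x+Ht)\,dt\to f(x)\int g^k$ for $k=1,2$. So $\E e^{\ii S_N}$ converges to the characteristic function of the asserted limit at $s$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm}.}
We apply the lemma twice to show that, for every admissible $g$,
\begin{align}
r^{-1}\sum_ag(T_a)&\pto f(x)\int g,\label{eq:lln}\\
r^{-1/2}\sum_ag(T_a)\eta_a&\dto N\Big(0,\ \sigma^2f(x)\int g^2\Big),\label{eq:clt}
\end{align}
and then insert these limits into the estimator.

\smallskip
\emph{Step 1: proof of \eqref{eq:lln}.} Take $c_a=1/r$, so that $\beta=1$ and $\tau=0$. This gives \eqref{eq:lln} with $g_n$ in place of $g$ on the left. The two left-hand sides differ in $L^1$ by at most $C\int|g-g_n|\to0$.

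\smallskip
\emph{Step 2: proof of \eqref{eq:clt}.} For an observation $a$ of day $i$, put $\xi_a=X_i^c(x)+\epsilon_a$ and $c_a=r^{-1/2}\xi_a$. These coefficients satisfy \eqref{eq:coef} in probability with $\beta=0$ and $\tau=\sigma$, because
\begin{gather*}
\E\Big(v\sum_ac_a\Big)^2\le C\,\frac{v^2Nm}{r}=Cmv\to0,\qquad v\sum_ac_a^2=\frac1N\sum_a\xi_a^2\pto\sigma^2,\\
\E\Big(v\sum_ac_a^2\min(1,|c_a|)\Big)=\E\big(\xi_1^2\min(1,r^{-1/2}|\xi_1|)\big)\to0.
\end{gather*}
The first relation uses the summability of the $\gamma_l$. The second uses the ergodic theorem for $X_i^c(x)^2$ and the law of large numbers for $\epsilon_a^2$; the cross term is centered with variance $O(1/N)$. The third is dominated convergence.

Every subsequence thus has a further subsequence along which \eqref{eq:coef} holds almost surely. The $\xi_a$ are independent of the design, so along it Lemma \ref{lem} applies conditionally on them. Bounded convergence of the conditional characteristic functions shows that $r^{-1/2}\sum_ag_n(T_a)\xi_a$ has the limit in \eqref{eq:clt}.

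It remains to bound the differences $\Delta_a=g(T_a)\eta_a-g_n(T_a)\xi_a$. For every $a$,
\[
\E\Delta_a^2=v\int\E\Big[g(t)\big(X_1^c(x+Ht)+\epsilon_1\big)-g_n(t)\xi_1\Big]^2f(x+Ht)\,dt=o(v),
\]
since the integrand is at most $C\bar g^2$ and, as $\gamma_0$ is continuous, tends to zero almost everywhere. For $a\ne b$ from days $i$ and $\ell$, conditioning on the design and using A4 and \eqref{eq:mom} gives
\[
|\E\Delta_a\Delta_b|\le C\rho^{|i-\ell|}\,\E\bar g(T_a)\bar g(T_b)\le C\rho^{|i-\ell|}vh.
\]
Therefore $\E(r^{-1/2}\sum_a\Delta_a)^2\le o(1)+Cmh\to0$, which proves \eqref{eq:clt}.

\smallskip
\emph{Step 3: the estimator.} By \eqref{eq:lln},
\[
M:=r^{-1}\sum_a(Kpp^\top)(T_a)\pto f(x)\diag\big(1,\nu_2(\kappa),\nu_2(\kappa)\big).
\]
So $M$ is invertible with probability tending to one, and $e_1^\top M^{-1}\pto e_1^\top/f(x)$. With $Q(t)=\frac12(Ht)^\top\nabla^2\mu(x)Ht$, Taylor's formula reads
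\[
\mu(D_a)=\mu(x)+\nabla\mu(x)^\top HT_a+Q(T_a)+\delta_a,\qquad|\delta_a|\le|HT_a|^2\,\omega(|HT_a|),
\]
where $\omega$ is the bounded modulus of continuity of $\nabla^2\mu$. The estimator \eqref{eq:est} reproduces affine functions, whence
\[
\sqrt r\,\big(\hat\mu(x)-\mu(x)\big)=e_1^\top M^{-1}\,r^{-1/2}\sum_a(Kp)(T_a)\big\{Q(T_a)+\delta_a+\eta_a\big\}.
\]
We treat the three parts of the normalized sum in turn, using $\sqrt r\,h^2\asymp1$.
\begin{itemize}
\item By \eqref{eq:lln} for each monomial of $Q$, the first part is $\sqrt rf(x)\int KpQ+o_p(1)$. Its leading term is bounded and has first coordinate $\sqrt rf(x)B_\mu(x)$.
\item The second part has $L^1$-norm at most $C\int\bar g(t)\,\omega(|Ht|)\,dt\to0$.
\item The third part is $O_p(1)$ by \eqref{eq:clt}.
\end{itemize}
Hence, by \eqref{eq:clt} with $g=K$,
\[
\sqrt r\,\big(\hat\mu(x)-\mu(x)-B_\mu(x)\big)=\frac1{f(x)\sqrt r}\sum_aK(T_a)\eta_a+o_p(1)\dto N\Big(0,\frac{\sigma^2R(K)}{f(x)}\Big).
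\]
The limiting variance equals $r\VI_\mu(x)$, and $r\VII_\mu(x)=O(mh)\to0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
The statistic is a linear combination of the two one-sample statistics, with deterministic weights whose squares sum to one. These statistics are independent and asymptotically $N(0,1)$. The claim follows by passing to subsequences along which the weights converge. \hfill$\square$

\paragraph{Remark (curves that depend on the design).}
Theorem \ref{thm} remains true if D3 is replaced by the following two conditions. The daily vectors $(Y_{ij},U_{ij},Z_i)_{j\le m}$ are strongly mixing with $\alpha(l)\le\lambda_l$. Given the design, $X_i^c(D_{ij})$ has mean zero, variance $\gamma(U_{ij},U_{ij},Z_i)$ and fourth moment at most $C$.

Indeed, only Step 2 used D3. Inequality \eqref{eq:key} holds for arbitrary square-integrable real variables, and we apply it to $W_a=sr^{-1/2}g(T_a)\eta_a$. By the conditional Cauchy--Schwarz inequality, \eqref{eq:mom} and mixing, its right-hand side is $O(qmh+N\lambda_q)\to0$. Moreover $\E W_a=0$ and, uniformly in $a$,
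\begin{gather*}
N\E W_a^2\to s^2\sigma^2f(x)\int g^2,\\
N\E\big(W_a^2\min(1,|W_a|)\big)\le Cr^{-1/2}+C\E\big(\epsilon_1^2\min(1,r^{-1/2}|\epsilon_1|)\big)\to0.
\end{gather*}
Thus $\sum_aw_a\to-\frac12s^2\sigma^2f(x)\int g^2$, which gives \eqref{eq:clt}.

\end{document}
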